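\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mrmT}{\mathrm{T}}

\DeclareMathOperator{\spn}{\mathrm{sp}}
\DeclareMathOperator{\cspn}{\overline{\mathrm{sp}}}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title[Past and future in arbitrary rank]
{The intersection of past and future for multivariate stationary processes of arbitrary rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60G10; secondary 62M10, 60G25.}

\begin{abstract}
We characterize the intersection of past and future property for all weakly stationary
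processes with finitely many components, assuming neither maximal rank nor pure
nondeterminism. The characterization follows from an exact formula for the codimension of
the finite past in the intersection of past and future. We also show that, with infinitely
many components, complete nondeterminism no longer implies the property.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Throughout, $\C^{m\times n}$ stands for the complex $m\times n$ matrices. A
{\em $q$-variate stationary process} is a weakly stationary sequence
$X(k)=(X_1(k),\dots,X_q(k))^{\mrmT}$, $k\in\Z$, of complex random vectors with mean zero.
Except in Section \ref{sec:4}, $q$ is finite. For $I\subset\Z$, put
\[
M_I^X:=\cspn\{X_j(k): 1\le j\le q,\ k\in I\},
\]
the closure being taken in mean square, and put $M:=M_{\Z}^X$. Intervals of time are
intervals of integers, and $M^X_{[m,n]}=\{0\}$ if $m>n$.

For $n=0,1,2,\dots$, we study the equality
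\begin{equation}
M_{(-\infty,-1]}^X\cap M_{[-n,\infty)}^X=M_{[-n,-1]}^X
\tag{IPF$_n$}
\end{equation}
and the {\em defect}
\[
\delta_n:=\dim\left\{\left(M_{(-\infty,-1]}^X\cap M_{[-n,\infty)}^X\right)\big/
M_{[-n,-1]}^X\right\}\in\{0,1,\dots,\infty\}.
\]
The condition (IPF$_0$) is {\em complete nondeterminism} (CND). The
{\em intersection of past and future} property (IPF) requires (IPF$_n$) for every $n\ge1$.
These conditions matter in prediction because the alternating projections onto
$M_{(-\infty,-1]}^X$ and $M_{[-n,\infty)}^X$ converge to the projection onto the finite
past $M_{[-n,-1]}^X$ exactly when $\delta_n=0$. The representations of finite predictors
in \cite{I1, IK, IKP2} rest on this convergence.

For $q=1$, spectral characterizations of (CND) go back to Levinson and McKean \cite{LM}
and Bloomfield et al.\ \cite{BJH}. Inoue and Kasahara \cite[Theorem 2.3]{IK} showed that
a univariate process is CND if and only if it satisfies (IPF) and is
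{\em purely nondeterministic} (PND), that is, $\bigcap_nM^X_{(-\infty,n]}=\{0\}$.
For general $q$, Inoue, Kasahara and Pourahmadi \cite{IKP} treated the PND processes of
maximal rank, which are those satisfying
\begin{equation}
\mbox{$\{X(k)\}$ has a spectral density $w$, and $\log\det w$ is integrable.}
\tag{A}
\end{equation}
Their main result \cite[Theorem 3.5]{IKP} says that, under (A), the conditions (IPF$_n$),
$n\ge0$, are equivalent to one another and to a condition on the outer factors of $w$.
We write the latter as $\kappa(w)=0$ (see (\ref{eq:kappa}) below). It was subsequently
related to the rigidity of matrix-valued Hardy functions in \cite{KIP}. Without (A) the
equivalence fails: if $\{Y(k)\}$ is a nonzero univariate CND process, then
$(Y(k-1),Y(k))^{\mrmT}$ satisfies (IPF) but not (CND) (see \cite[Remark 3.2]{IKP}).

Our main theorem (Theorem \ref{thm:main} below) removes (A) altogether. Let $F$ be the
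spectral measure, and $w$ the density of its absolutely continuous part. We show that all
the defects are infinite unless the singular part of $F$ has finite support and
$w=GvG^*$, where $G$ is a $q\times r$ polynomial matrix of rank $r$ at every point and $v$
is an $r\times r$ density with $\log\det v$ integrable. In that case,
\[
\delta_n=\kappa(v)+\sum_{|\zeta|=1}\dim\left(\ran F(\{\zeta\})\cap\ran G(\zeta)\right)
+\sum_{i=1}^{q-r}(\mu_i-n)_+,\qquad n\ge0.
\]
Here $\ran$ is the column space, $x_+:=\max(x,0)$, and the $\mu_i$ are the orders of a
minimal system of linear recurrences satisfied by the process. Under (A) both sums
vanish, and we recover \cite[Theorem 3.5]{IKP}. In general, the formula gives a necessary
and sufficient spectral condition for each (IPF$_n$).

We also list all processes with (IPF) in terms of CND processes satisfying (A). Apart
from adding finitely many harmonics and making a linear change of coordinates, stacking
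lags as in the example above is the only way to produce them (Corollary \ref{cor:ipf}).
We do not decide for every $v$ whether $\kappa(v)$ is finite. However, we compute it by
integrability tests at the points of the circle whenever it is finite, and this covers
the case in which $|p|^2v^{-1}$ is integrable for some polynomial $p\ne0$
(Theorem \ref{thm:local}). Finally, for processes with infinitely many components, the
set of $n$ for which (IPF$_n$) holds can be arbitrary (Theorem \ref{thm:infinite}).

The main step is Theorem \ref{thm:structure}, which writes any process with
$\delta_0<\infty$ as a finite moving average of a CND process plus finitely many
harmonics. It has several precedents. For $q=1$, the link between finite-dimensional
intersections, or Toeplitz kernels, and polynomial factors is classical; see
\cite{LM, BJH} and Nakazi \cite{N}, and see Chevrot \cite{C} for vector-valued kernels.
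Under the stronger hypothesis of complete regularity, processes of arbitrary rank were
studied by Ibragimov \cite{Ib}, and a matrix polynomial factor was extracted by Peller
\cite{Pe} (cf.\ \cite[Section 1]{TV}). For rational densities, the connection between
zeros of spectral factors and the geometry of past and future belongs to stochastic
realization theory \cite{LMP, LMi}. Our use of second differences of dimensions imitates
the treatment of partial indices in Wiener--Hopf factorization \cite{GK}.

\section{Preliminaries}\label{sec:2}

Let $\D$ be the open unit disk, $\T$ its boundary, and $\sigma$ the Lebesgue measure on
$\T$ with total mass one. The Lebesgue and Hardy spaces on $\T$ are $L_p$ and $H_p$, and
superscripts indicate the size of matrix-valued functions. The rows of the unit matrix
are $e_1,e_2,\dots$.

The spectral measure $F$ of $\{X(k)\}$ is defined by
$E[X(m)X(n)^*]=\int_{\T}z^{n-m}F(dz)$. Let $L(F)$ be the Hilbert space of
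$\C^{1\times q}$-valued functions $f$ with $\int f\,dF\,f^*<\infty$; we write $L(w)$ if
$F=w\sigma$. There is a unitary map $S:L(F)\to M$ with $S(z^{-k}e_j)=X_j(k)$. It turns
multiplication by $z$ into the backward shift $B$, given by $BX_j(k)=X_j(k-1)$. The
Lebesgue decomposition $F=w\sigma+F_s$ induces $B$-invariant orthogonal decompositions
\[
M=M_a\oplus M_s,\qquad X(k)=X_a(k)+X_s(k),
\]
where $X_a$ and $X_s$ have spectral measures $w\sigma$ and $F_s$. The operator $B$ has no
eigenvectors in $M_a$, and $\dim M_s<\infty$ if and only if $F_s$ has finite support.
See Rozanov \cite{R} for this background.

A {\em process in $M_a$} is one of the form $Y(k)=B^{-k}Y(0)$, where the entries of $Y(0)$
lie in $M_a$. It has a spectral density $u$, and for a polynomial matrix $P$ the process
$P(B)Y(k)$ has density $PuP^*$. We allow a process with no components, and regard it as
satisfying (A) and (CND).

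We need two known results. The first is the theorem of Wiener and Masani
\cite[Theorem 7.10]{WM}: for any $q$-variate stationary process,
\begin{equation}\label{eq:WM}
\begin{gathered}
\mbox{$X_1(0),\dots,X_q(0)$ are linearly independent modulo $M^X_{(-\infty,-1]}$}\\
\mbox{if and only if $\log\det w\in L_1$.}
\end{gathered}
\end{equation}
For the second, assume (A). Then $w=hh^*=h_\sharp^*h_\sharp$ for some
$h,h_\sharp\in H_2^{q\times q}$ with outer determinants, and
\begin{equation}\label{eq:halves}
S^{-1}M^X_{(-\infty,0]}=H_2^{1\times q}\,h^{-1},\qquad
S^{-1}M^X_{[1,\infty)}=z^{-1}\,\overline{H_2^{1\times q}}\,(h_\sharp^*)^{-1},
\end{equation}
the bar denoting complex conjugation (see \cite[Lemma 2.2]{IKP}). We put
\begin{equation}\label{eq:kappa}
\kappa(w):=\dim\left[\left\{z^{-1}\,\overline{H_2^{1\times q}}\,(h_\sharp^*)^{-1}\right\}
\cap\left\{H_2^{1\times q}\,h^{-1}\right\}\right].
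\end{equation}
Thus $\kappa(w)=\delta_0$ under (A). Note that (A) is preserved by the time reversal
$k\mapsto-k$.

\begin{lemma}\label{lem:sing}
If $I$ is a half-line, then $M_I^X=M_I^{X_a}\oplus M_s$.
\end{lemma}

\begin{proof}
By the Wold decomposition, $B$ acts as a bilateral shift on the orthogonal complement of
$\bigcap_nM^X_{(-\infty,n]}$. A bilateral shift has absolutely continuous spectrum, so
this complement lies in $M_a$. Hence $M_s\subset M^X_{(-\infty,n]}$ for all $n$, and, by
time reversal, $M_s\subset M^X_{[n,\infty)}$. The lemma now follows from
$X(k)=X_a(k)+X_s(k)$.
\end{proof}

The next lemma is a slight extension of \cite[Lemma 2.1]{IKP}.

\begin{lemma}\label{lem:indep}
Assume {\rm (A)}, and let $x=\sum_ka(k)X(k)$ be a finite sum with $a(k)\in\C^{1\times q}$.
If $x\in M^X_{(-\infty,n]}$, then $a(k)=0$ for $k>n$. If $x\in M^X_{[m,\infty)}$, then
$a(k)=0$ for $k<m$.
\end{lemma}

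\begin{proof}
Let $k$ be the largest index with $a(k)\ne0$. If $x\in M^X_{(-\infty,n]}$ and $k>n$, then
$a(k)X(k)\in M^X_{(-\infty,k-1]}$, contrary to (\ref{eq:WM}). Time reversal gives the
second assertion.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $\{Y(k)\}$ be an $r$-variate process satisfying {\rm (A)}, let $P$ be a $q\times r$
polynomial matrix, and put $W(k):=P(B)Y(k)$. If $M^W_{(-\infty,0]}=M^Y_{(-\infty,0]}$,
then $P(\lambda)$ has rank $r$ for every $\lambda\in\D$.
\end{lemma}

\begin{proof}
Write the density of $Y$ as $hh^*$ as above, and suppose $P(\lambda)c=0$ with
$c\in\C^{r\times1}$. For a polynomial row $f$, we have $\|f(B)Y(0)\|=\|fh\|_2$ and
$f(\lambda)=(fh)(\lambda)h(\lambda)^{-1}$. Hence $f(B)Y(0)\mapsto f(\lambda)c$ extends to
a bounded linear functional on $M^Y_{(-\infty,0]}$. It vanishes at $W_j(k)$ for all $j$
and all $k\le0$, so it is zero. Taking $f$ constant gives $c=0$.
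\end{proof}

We close this section with some standard facts on polynomial matrices (cf.\ Forney
\cite{F}). Call a $q\times r$ polynomial matrix $G$ {\em zero-free} if $G(z)$ has rank $r$
for every $z\in\C$. By the Smith normal form, a zero-free $G$ has a polynomial left
inverse $C$. Also, every $q\times r$ polynomial matrix of rank $r$ at some point can be
written as $G\Delta$, with $G$ zero-free and $\Delta$ a square polynomial matrix with
$\det\Delta\not\equiv0$.

The linear recurrences satisfied by $\{X(k)\}$ form the $\C[z]$-module
\[
K:=\{f\in\C[z]^{1\times q}: f(B)X(0)=0\}
=\left\{f\in\C[z]^{1\times q}:\int f\,dF\,f^*=0\right\},
\]
which is free. A basis $\{f_i\}$ of $K$ is {\em reduced} if the leading coefficient
vectors of the $f_i$ are linearly independent. A basis with the least sum of degrees is
reduced, since a dependence among these vectors would allow us to lower one degree. The
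degrees $\mu_i:=\deg f_i$ of a reduced basis are the {\em minimal indices}. For such a
basis, $\deg\sum_ig_if_i=\max_i(\deg g_i+\mu_i)$ for scalar polynomials $g_i$. Applying
the map $f\mapsto f(B)X(-1)$ to the rows of degree less than $n$, we get
\begin{equation}\label{eq:finitepast}
\dim M^X_{[-n,-1]}=qn-\sum_i(n-\mu_i)_+,\qquad n\ge0.
\end{equation}
In particular, the $\mu_i$ do not depend on the reduced basis. They can be read off from
the ranks of the block Toeplitz covariance matrices of the process.

\section{The past and future in arbitrary rank}\label{sec:3}

For all $m,n\in\Z$, including $m>n$, we put
\[
N^X_{m,n}:=M^X_{[m,\infty)}\cap M^X_{(-\infty,n]},
\]
so that $BN^X_{m,n}=N^X_{m-1,n-1}$. We also use the linear spaces
\[
\mcM^X:=\bigcup_{n\ge0}M^X_{[-n,n]},\qquad \mcN^X:=\bigcup_{n\ge0}N^X_{-n,n},
\]
where no closure is taken. The superscript $X$ is dropped when there is no risk of
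confusion. The proof of (\ref{eq:grow}) below follows that of \cite[Theorem 3.1]{IKP}.

\begin{lemma}\label{lem:mono}
For any $q$-variate stationary process,
\begin{equation}\label{eq:grow}
N_{m,n}=N_{0,-1}+M_{[m,n]},\qquad m\le0,\ n\ge-1.
\end{equation}
The sequence $\{\delta_n\}_{n\ge0}$ is nonincreasing, its terms are all finite or all
infinite, and
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\delta_n=\dim(\mcN/\mcM)=\dim\{N_{0,-1}/(N_{0,-1}\cap\mcM)\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $N:=N_{0,-1}$, and let $x\in N_{m,n}$. The sum of a closed subspace and a
finite-dimensional one is closed, so $x=y+x_1$ with $y\in M_{(-\infty,-1]}$ and
$x_1\in M_{[0,n]}$. Since $m\le0$, we have $y=x-x_1\in M_{[m,\infty)}$. Hence
$y=y_0+x_2$ with $y_0\in M_{[0,\infty)}$ and $x_2\in M_{[m,-1]}$. Then $y_0=y-x_2\in N$,
while $x_1+x_2\in M_{[m,n]}$. This proves the nontrivial inclusion in (\ref{eq:grow}).

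By (\ref{eq:grow}) and stationarity, $\mcN=N+\mcM$ and
\[
\delta_n=\dim\{N/(N\cap M_{[-n,-1]})\},\qquad
\delta_{2n}=\dim\{N/(N\cap M_{[-n,n-1]})\}.
\]
This gives every assertion except the first equality in (\ref{eq:limit}). If
$\dim N<\infty$, that equality holds because $N\cap M_{[-n,n-1]}=N\cap\mcM$ for large
$n$. Otherwise the Hilbert space $N$ has uncountable algebraic dimension, while $\mcM$ is
spanned by a countable set, so both sides are infinite.
\end{proof}

The next theorem describes the processes with finite defects.

\begin{theorem}\label{thm:structure}
For a $q$-variate stationary process, the following two conditions are equivalent:
\begin{enumerate}
\item $\delta_0<\infty$.
\item $\dim M_s<\infty$, and $X_a(k)=P(B)Y(k)$ for a $q\times r$ polynomial matrix $P$,
$0\le r\le q$, and an $r$-variate process $\{Y(k)\}$ in $M_a$ satisfying {\rm (A)} and
{\rm (CND)}.
\end{enumerate}
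If they hold, then $Y$, $P$ and integers $\nu_1,\dots,\nu_r\ge0$ can be chosen so that
\begin{equation}\label{eq:basis}
N^X_{m,n}=M_s\oplus\spn\{Y_j(k): 1\le j\le r,\ m-\nu_j\le k\le n\},\qquad m,n\in\Z,
\end{equation}
and so that, with $\Lambda(z):=\mathrm{diag}(z^{\nu_1},\dots,z^{\nu_r})$, both $P(z)$ and
$Q(z):=P(1/z)\Lambda(z)$ are polynomial matrices of rank $r$ at every point of $\D$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:sing},
\begin{equation}\label{eq:split}
N^X_{m,n}=N^{X_a}_{m,n}\oplus M_s,\qquad m,n\in\Z.
\end{equation}
If (2) holds and $P$ has degree at most $l$, then $N^{X_a}_{0,-1}\subset N^Y_{-l,-1}$.
The latter space is finite-dimensional by (\ref{eq:grow}), whence (1).

Suppose (1). By (\ref{eq:split}), $\dim M_s<\infty$, and we may assume from now on that
$X=X_a$.

{\em Step 1: construction of $Y$.}
By (\ref{eq:grow}), all the spaces $N_{m,n}$ are finite-dimensional. Put
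$d(l):=\dim N_{l,0}$ for $l\in\Z$, so that $\dim N_{m,n}=d(m-n)$. The function $d$ is
nonincreasing, hence constant for large $l$. For such $l$, the subspaces $N_{l+1,0}$ and
$N_{l,-1}=BN_{l+1,0}$ of $N_{l,0}$ both coincide with $N_{l,0}$. Thus $N_{l,0}$ is a
finite-dimensional invariant subspace of $B$. Since $B$ has no eigenvectors,
$d(l)=0$ for large $l$.

For each $l\in\Z$, choose a linear complement $D_l$ of $N_{l+1,0}+N_{l,-1}$ in $N_{l,0}$.
Since $N_{l+1,0}\cap N_{l,-1}=N_{l+1,-1}$, we have
\begin{equation}\label{eq:second}
\dim D_l=d(l)-2d(l+1)+d(l+2).
\end{equation}
In particular, $D_l=\{0\}$ for large $l$. Also $D_l=\{0\}$ for $l\le-1$, since then
(\ref{eq:grow}) gives
\[
N_{l,0}=(N_{0,-1}+M_{[l,-1]})+M_{\{0\}}\subset N_{l,-1}+N_{l+1,0}.
\]
Choose a basis of each $D_l$, and list all the chosen vectors as $Y_1(0),\dots,Y_r(0)$.
Put $\nu_j:=l$ if $Y_j(0)$ was chosen from $D_l$, and put $Y_j(k):=B^{-k}Y_j(0)$. Then
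$\nu_j\ge0$ and $Y_j(k)\in N_{\nu_j+k,k}$.

{\em Step 2: proof of {\rm (\ref{eq:basis})}.}
The vectors listed in (\ref{eq:basis}) belong to $N_{m,n}$. They span it, by downward
induction on $t:=m-n$, because $N_{m,n}=\{0\}$ for large $t$ and
\[
N_{m,n}=B^{-n}D_{m-n}+N_{m+1,n}+N_{m,n-1}.
\]
Summing (\ref{eq:second}) twice, we find that their number is
\[
\sum_{j=1}^r(\nu_j-t+1)_+=\sum_{l\ge t}(l-t+1)\dim D_l=d(t).
\]
They therefore form a basis of $N_{m,n}$. As $m$ and $n$ are arbitrary, the whole family
$\{Y_j(k)\}$ is linearly independent.

Put $Y'(k):=\Lambda(B)Y(k)$, that is, $Y'_j(k)=Y_j(k-\nu_j)$. Since
$M^X_{[m,n]}\subset N_{m,n}$, letting $m\to-\infty$ or $n\to\infty$ in (\ref{eq:basis})
yields
\begin{equation}\label{eq:same}
M^X_{(-\infty,n]}=M^Y_{(-\infty,n]},\qquad
M^X_{[m,\infty)}=M^{Y'}_{[m,\infty)}\supset M^Y_{[m,\infty)}.
\end{equation}

{\em Step 3: $Y$ satisfies {\rm (A)} and {\rm (CND)}.}
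Suppose $aY(0)\in M^Y_{(-\infty,-1]}$ with $a\in\C^{1\times r}$. By (\ref{eq:same}),
$aY(0)\in N^X_{0,-1}$. This space is spanned by finitely many $Y_j(k)$ with $k\le-1$, so
$a=0$ by linear independence. Since $Y$ has a spectral density $u$, it satisfies (A) by
(\ref{eq:WM}). Next, $N^Y_{0,-1}\subset N^X_{0,-1}\subset\mcM^Y$ by (\ref{eq:same}) and
(\ref{eq:basis}). Hence $N^Y_{0,-1}=\{0\}$ by Lemma \ref{lem:indep}.

{\em Step 4: the matrix $P$.}
The entries of $X(0)$ lie in $N_{0,0}$. By (\ref{eq:basis}), $X(k)=P(B)Y(k)$ for a
polynomial matrix $P$ whose $j$-th column has degree at most $\nu_j$. By (\ref{eq:same})
and Lemma \ref{lem:rank}, $P$ has rank $r$ on $\D$; in particular, $r\le q$. The matrix
$Q$ is a polynomial, and $X(k)=Q(B^{-1})Y'(k)$. The process $Y'$ has density
$\Lambda u\Lambda^*$, so it satisfies (A). By (\ref{eq:same}) and Lemma \ref{lem:rank},
applied after time reversal, $Q$ also has rank $r$ on $\D$.
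\end{proof}

We now introduce the following condition on $F=w\sigma+F_s$:
\begin{equation}
\begin{minipage}{0.82\textwidth}
$F_s$ has finite support, and $w=GvG^*$ $\sigma$-a.e.\ for a zero-free $q\times r$
polynomial matrix $G$, $0\le r\le q$, and a nonnegative $v\in L_1^{r\times r}$ with
$\log\det v\in L_1$.
\end{minipage}
\tag{R}
\end{equation}
For $r=0$ this means $w=0$, and we put $\kappa(v):=0$ and $\ran G(\zeta):=\{0\}$.

The matrices $G$ and $v$ are easy to find from $w$. Suppose that $\ran w(z)$ has, for
a.e.\ $z$, a basis given by $r$ fixed rational vector functions. Clearing denominators
and using the Smith form, we get a zero-free $G$ with $\ran G=\ran w$ a.e. If $C$ is a
polynomial left inverse of $G$, then $GCw=w$, so $w=GvG^*$ with $v=CwC^*$. The product of
the nonzero eigenvalues of $w$ is $\det v\cdot\det(G^*G)$. Thus the requirement on $w$ in
(R) is that its range be rational in this sense and that the logarithm of this product be
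integrable.

Under (R), there are exactly $q-r$ minimal indices. Indeed, the module
$K_0:=\{f\in\C[z]^{1\times q}:fG=0\}$ has rank $q-r$, and $pK_0\subset K\subset K_0$ for
any scalar polynomial $p$ vanishing on the support of $F_s$.

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\{X(k)\}$ be any $q$-variate stationary process. If {\rm (R)} fails, then
$\delta_n=\infty$ for all $n\ge0$. If {\rm (R)} holds, then, for all $n\ge0$,
\begin{equation}\label{eq:main}
\delta_n=\kappa(v)+\sum_{\zeta\in\T}\dim\left(\ran F(\{\zeta\})\cap\ran G(\zeta)\right)
+\sum_{i=1}^{q-r}(\mu_i-n)_+.
\end{equation}
Consequently, for each $n\ge0$, the following three conditions are equivalent:
\begin{enumerate}
\item {\rm (IPF$_n$)} holds.
\item {\rm (IPF$_m$)} holds for every $m\ge n$.
\item {\rm (R)} holds with $\kappa(v)=0$, we have
$\ran F(\{\zeta\})\cap\ran G(\zeta)=\{0\}$ for every $\zeta\in\T$, and $\mu_i\le n$ for
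every $i$.
\end{enumerate}
In particular, {\rm (3)} characterizes {\rm (CND)} when $n=0$ and {\rm (IPF)} when $n=1$.
\end{theorem}

\begin{proof}
Suppose that some $\delta_n$ is finite. By Lemma \ref{lem:mono}, Theorem
\ref{thm:structure} applies. Hence $F_s$ has finite support and $w=PuP^*$, where
$\log\det u\in L_1$ and $P$ has rank $r$ on $\D$. Write $P=G\Delta$ with $G$ zero-free and
$\det\Delta\not\equiv0$. Then (R) holds with $v=\Delta u\Delta^*$. This proves the first
assertion.

Now assume (R), with any admissible $G$ and $v$. We first compute $\lim_n\delta_n$. Let
$C$ be a polynomial left inverse of $G$, and put $Z(k):=C(B)X_a(k)$. This process has
density $v$, so it satisfies (A). Moreover, $X_a(k)=G(B)Z(k)$ because $(I_q-GC)w=0$. It
follows that $\mcM^{X_a}=\mcM^Z$. If $G$ and $C$ have degree at most $l$, then
$N^{X_a}_{m,n}\subset N^Z_{m-l,n}$ and $N^Z_{m,n}\subset N^{X_a}_{m-l,n}$, so that
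$\mcN^{X_a}=\mcN^Z$ as well. By (\ref{eq:split}), we obtain the chain
\[
\mcM^X\ \subset\ \mcM^X+M_s=\mcM^Z\oplus M_s\ \subset\ \mcN^Z\oplus M_s=\mcN^X.
\]
Hence, by (\ref{eq:limit}),
\begin{equation}\label{eq:two}
\lim_{n\to\infty}\delta_n=\dim(\mcN^Z/\mcM^Z)+\dim\{M_s/(M_s\cap\mcM^X)\}.
\end{equation}
Lemma \ref{lem:indep} gives $N^Z_{0,-1}\cap\mcM^Z=\{0\}$. By (\ref{eq:limit}) for $Z$, the
first term on the right is therefore $\dim N^Z_{0,-1}=\kappa(v)$.

For the second term, put $W_\zeta:=\ran F(\{\zeta\})$ and $V_\zeta:=\ran G(\zeta)$, where
$\zeta$ runs through the support of $F_s$. We regard row vectors as linear functionals on
$\C^{q\times1}$. The map $f\mapsto(f(\zeta)|_{W_\zeta})_\zeta$ identifies
$M_s\cong L(F_s)$ with the direct sum of the duals of the $W_\zeta$. The elements of
$\mcM^X$ are the vectors $Sf$ with $f$ a Laurent polynomial row. Since $v>0$ a.e., such a
vector lies in $M_s$ if and only if $fG\equiv0$. In that case, $f(\zeta)$ annihilates
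$V_\zeta$ for each $\zeta$.

Conversely, let rows $a_\zeta$ annihilating $V_\zeta$ be given. Choose a polynomial row
$g$ with $g(\zeta)=a_\zeta$ for each $\zeta$, and put $f:=g(I_q-GC)$. Then $fG\equiv0$ and
$f(\zeta)=a_\zeta$. The restrictions to $W_\zeta$ of the functionals annihilating
$V_\zeta$ are exactly the functionals on $W_\zeta$ that annihilate
$W_\zeta\cap V_\zeta$. Therefore the second term in (\ref{eq:two}) equals
\[
\alpha:=\sum_\zeta\dim(W_\zeta\cap V_\zeta),
\]
and $\lim_n\delta_n=\kappa(v)+\alpha$.

If $\kappa(v)=\infty$, then (\ref{eq:main}) follows from Lemma \ref{lem:mono}. Otherwise
all the defects are finite, and (\ref{eq:basis}) shows that $\dim N^X_{-n,-1}$ is an affine
function of $n\ge0$. By (\ref{eq:finitepast}) and the identity
$(n-\mu)_+=n-\mu+(\mu-n)_+$, the difference
\[
\delta_n-\sum_i(\mu_i-n)_+
\]
is also affine in $n\ge0$. It has the finite limit $\kappa(v)+\alpha$, so it is
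identically equal to that limit. This proves (\ref{eq:main}). The equivalence of
(1)--(3) follows, since all terms in (\ref{eq:main}) are nonnegative.
\end{proof}

\begin{remark}
Under (A), we have $r=q$, $G=I_q$ and $F_s=0$, so $\delta_n=\kappa(w)$ for every $n$. To
illustrate the other cases, let $\{\varepsilon(k)\}$ be a univariate white noise, and
$\xi\ne0$ a centered variable orthogonal to it.
\begin{enumerate}
\item For $X(k)=(\varepsilon(k-1)+\xi,\varepsilon(k))^{\mrmT}$, we have
$G=(z,1)^{\mrmT}$, and $K$ is generated by $(1-z)(1,-z)$. Thus $\delta_n=(2-n)_+$.
\item For $X(k)=(\varepsilon(k-1)+\xi,\varepsilon(k)+\xi)^{\mrmT}$, the atom has range
$\ran G(1)$, and $K$ is generated by $(1,-z)$. Thus $\delta_n=1+(1-n)_+$.
\item The process $X(k)=(\varepsilon(k),\sum_{l\ge0}\varepsilon(k-l)/l!)^{\mrmT}$ is PND
and has a real-analytic density of constant rank. The range of the density is spanned by
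$(1,e^z)^{\mrmT}$, so (R) fails and all the defects are infinite.
\end{enumerate}
\end{remark}

Here is the corresponding description of (IPF) in the time domain.

\begin{corollary}\label{cor:ipf}
A $q$-variate stationary process satisfies {\rm (IPF)} if and only if
\begin{equation}\label{eq:normal}
X(k)=\sum_{j=1}^r\sum_{l=0}^{\nu_j}a_{j,l}Y_j(k-l)+\sum_{i=1}^sb_i\zeta_i^{-k}\xi_i,
\qquad k\in\Z,
\end{equation}
for some integers $r,s,\nu_j\ge0$ and points $\zeta_i\in\T$, not necessarily distinct,
where
\begin{enumerate}
\item $\{Y(k)\}$ is an $r$-variate process satisfying {\rm (A)} and {\rm (CND)};
\item $\xi_1,\dots,\xi_s$ are orthonormal and are orthogonal to every $Y_j(k)$;
\item the vectors $a_{j,l},b_i\in\C^{q\times1}$, taken together, are linearly independent.
\end{enumerate}
It satisfies {\rm (CND)} if and only if it has such a representation with $s=0$ and all
$\nu_j=0$.
\end{corollary}

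\begin{proof}
Suppose (IPF). Apply Theorem \ref{thm:structure}, and choose an orthonormal basis
$\{\xi_i\}$ of $M_s$ with $B\xi_i=\zeta_i\xi_i$. By (\ref{eq:basis}), the $\xi_i$ and the
$Y_j(-l)$, $0\le l\le\nu_j$, form a basis of $N^X_{0,0}$. Expanding $X(0)$ in this basis
and applying $B^{-k}$ gives (\ref{eq:normal}). By (IPF$_1$), the entries of $X(0)$ span
$N^X_{0,0}$, which is (3). Also $\delta_0=s+\sum_j\nu_j$ by (\ref{eq:basis}), so (CND)
forces $s=0$ and $\nu_j=0$.

Conversely, assume (\ref{eq:normal}) and (1)--(3). Put $D:=\spn\{\xi_1,\dots,\xi_s\}$ and
$Y'_j(k):=Y_j(k-\nu_j)$. By (3), $M^X_{\{k\}}$ is spanned by $D$ and the $Y_j(k-l)$,
$0\le l\le\nu_j$. Hence
\[
N^X_{0,0}=D\oplus\left(M^Y_{(-\infty,0]}\cap M^{Y'}_{[0,\infty)}\right).
\]
An element of the last intersection lies in $N^Y_{-\nu,0}$, where $\nu:=\sum_j\nu_j$. By
(\ref{eq:grow}) and (1), it is a finite combination of the $Y_j(k)$ with $k\le0$. By Lemma
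\ref{lem:indep} for $Y'$, only terms with $k\ge-\nu_j$ occur. Thus
$N^X_{0,0}=M^X_{\{0\}}$, and (IPF) follows from Lemma \ref{lem:mono}. If $s=0$ and all
$\nu_j=0$, then $M_I^X=M_I^Y$ for every $I$, so $X$ is CND.
\end{proof}

We turn to the first term in (\ref{eq:main}). For an $r\times r$ spectral density $v$ and
$\zeta\in\T$, let $\kappa_\zeta(v)$ be the dimension of the space of finite sums
\[
f(z)=\sum_{l\ge1}\frac{a_l}{(z-\zeta)^l},\qquad a_l\in\C^{1\times r},
\]
such that $\int fvf^*\,d\sigma<\infty$.

\begin{theorem}\label{thm:local}
Let $v$ be an $r\times r$ spectral density with $\log\det v\in L_1$.
\begin{enumerate}
\item We have $\kappa(v)\ge\sum_{\zeta\in\T}\kappa_\zeta(v)$, with equality if
$\kappa(v)<\infty$.
\item We have $\kappa(v)=0$ if and only if $\kappa(v)<\infty$ and
\begin{equation}\label{eq:test}
\int_\T\frac{av(z)a^*}{|z-\zeta|^2}\,\sigma(dz)=\infty
\qquad\mbox{for all }\zeta\in\T,\ a\in\C^{1\times r}\setminus\{0\}.
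\end{equation}
\item If $|p|^2v^{-1}\in L_1^{r\times r}$ for a scalar polynomial $p\ne0$, then
$\kappa(v)\le r\deg p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take an $r$-variate process with density $v=hh^*=h_\sharp^*h_\sharp$, and put
$N:=S^{-1}N_{1,0}\subset L(v)$. Then $\dim N=\kappa(v)$.

(1) Let $\mcR$ be the space of rational rows in $L(v)$ that vanish at infinity and have
poles only on $\T$. The principal part $f_\zeta$ of $f\in\mcR$ at $\zeta$ is bounded away
from a neighborhood of $\zeta$, and $f-f_\zeta$ is bounded near $\zeta$. Hence
$f_\zeta\in L(v)$, and so $\dim\mcR=\sum_\zeta\kappa_\zeta(v)$.

Write $f\in\mcR$ as $g/\pi$, where $\pi$ is a scalar polynomial of degree $d$ with all
its zeros on $\T$, and $g$ is a polynomial row of degree less than $d$. The functions
\[
fh=\frac{gh}{\pi},\qquad
\overline{zfh_\sharp^*}=\frac{(z^{d-1}\bar g)\,h_\sharp^{\mrmT}}{z^d\bar\pi}
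\]
belong to $L_2^{1\times r}$. Their numerators are in $H_2^{1\times r}$, and their
denominators are outer polynomials. By Smirnov's theorem, both functions belong to
$H_2^{1\times r}$. Thus $\mcR\subset N$ by (\ref{eq:halves}).

Suppose $\kappa(v)<\infty$, and apply Theorem \ref{thm:structure}. Since $v=PuP^*$ is
nonsingular a.e., $P$ is square, and $S^{-1}Y_j(0)=e_jP^{-1}$. By (\ref{eq:basis}), $N$ is
spanned by the rational functions
\[
z^le_jP(z)^{-1}=z^{l-\nu_j}e_jQ(1/z)^{-1},\qquad 0\le l<\nu_j.
\]
The left side has no poles in $\D$. The right side has no poles in $|z|>1$ and vanishes
at infinity. Hence $N\subset\mcR$.

(2) If $f=\sum_{l=1}^ma_l(z-\zeta)^{-l}$ belongs to $L(v)$, then so does $a_m/(z-\zeta)$,
which differs from $(z-\zeta)^{m-1}f$ by a polynomial. So (\ref{eq:test}) says exactly
that every $\kappa_\zeta(v)$ vanishes, and (1) applies.

(3) Since $|pf|\le|fv^{1/2}|\cdot|p|\,\|v^{-1}\|^{1/2}$, the Cauchy--Schwarz inequality
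shows that $f\mapsto pf$ is a bounded injection of $L(v)$ into $L_1^{1\times r}$. Each
$f\in N$ is a limit in $L(v)$ of polynomials in $z$, and also of polynomials in $z^{-1}$
without constant term. Hence the Fourier coefficients of $pf$ vanish outside
$[0,\deg p-1]$, and $\dim N\le r\deg p$.
\end{proof}

\begin{remark}
When $|p|^2v^{-1}$ is integrable, we may thus replace $\kappa(v)=0$ in Theorem
\ref{thm:main} by (\ref{eq:test}), and no outer factors need to be computed. This
criterion contains both \cite[Corollary 3.6]{IKP}, where $w^{-1}$ is integrable, and
\cite[Corollary 3.8]{IKP}, where $w$ is $|1+z|$ times a constant positive definite
matrix. Take $p=1$ and $p=1+z$, respectively.
\end{remark}

\begin{corollary}\label{cor:rational}
Suppose that $\{X(k)\}$ has a rational spectral density $w$, and let $n\ge0$. Then
{\rm (IPF$_n$)} holds if and only if $w(\zeta)$ has the same rank at every $\zeta\in\T$
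and $\mu_i\le n$ for every $i$.
\end{corollary}

\begin{proof}
By the discussion following (R), $w=GvG^*$, where $v=CwC^*$ is rational, has no poles on
$\T$, and has $\det v\not\equiv0$. So (R) holds, and $|p|^2v^{-1}$ is bounded for some
polynomial $p\ne0$. The function $ava^*$ is smooth and nonnegative on $\T$, so the
integral in (\ref{eq:test}) is finite if and only if $av(\zeta)a^*=0$. By Theorem
\ref{thm:local}, $\kappa(v)=0$ if and only if $v$ is nonsingular everywhere on $\T$. Since
$w(\zeta)$ and $v(\zeta)$ have the same rank, Theorem \ref{thm:main} gives the result.
\end{proof}

The last corollary determines which sequences of defects occur for PND processes. It shows
in particular that, already for $q=2$, the least $n$ with (IPF$_n$) can be any nonnegative
integer.

\begin{corollary}\label{cor:sequences}
A sequence $\{d_n\}_{n\ge0}$ of nonnegative integers is the sequence of defects of a
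$q$-variate PND process if and only if it is nonincreasing and convex, and
$d_0-d_1\le q-1$.
\end{corollary}

\begin{proof}
A nonzero PND process has $M_s=\{0\}$ by Lemma \ref{lem:sing}. If its defects are finite,
then (R) holds with $r\ge1$, and (\ref{eq:main}) gives the necessity.

Conversely, such a sequence can be written as $d_n=c+\sum_{i=1}^{q-1}(m_i-n)_+$, where
$c:=\lim_nd_n$ and $m_i$ is the number of $n\ge0$ with $d_n-d_{n+1}\ge i$. Let $\{Z(k)\}$
be univariate with density $v=|1-z|^{2c}$. It is PND, and $\kappa(v)=c$ by Theorem
\ref{thm:local}. Put $X(k):=G(B)Z(k)$, where
\[
G:=(1,\ z^{m_1},\ z^{m_1+m_2},\ \dots,\ z^{m_1+\dots+m_{q-1}})^{\mrmT}.
\]
Then $X$ is PND. The rows $z^{m_i}e_i-e_{i+1}$, $1\le i\le q-1$, generate
$K=\{f:fG=0\}$, since every polynomial row is congruent modulo them to a multiple of
$e_1$. Their leading coefficient vectors are linearly independent, so the minimal indices
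are the $m_i$. Hence $\delta_n=d_n$ by (\ref{eq:main}).
\end{proof}

\section{Infinitely many components}\label{sec:4}

The definitions of $M_I^X$, (IPF$_n$) and (PND) make sense for a stationary process with
countably many components. Rescaling the components does not change the spaces $M_I^X$, so
such a process may be taken to be $\ell^2$-valued with finite second moment. In this
setting there are no implications at all among the conditions (IPF$_n$).

\begin{theorem}\label{thm:infinite}
For every set $J\subset\{0,1,2,\dots\}$, there is a PND stationary process with countably
many components for which {\rm (IPF$_n$)} fails if and only if $n\in J$. In particular,
{\rm (CND)} does not imply {\rm (IPF)} for such processes.
\end{theorem}

\begin{proof}
If we put together the components of mutually orthogonal processes, then the spaces $M_I$
and their intersections split into orthogonal sums. Since a white noise settles
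$J=\emptyset$, it suffices to treat $J=\{t\}$. For $t=0$, take
$(\varepsilon(k-1),\varepsilon(k))^{\mrmT}$ with $\{\varepsilon(k)\}$ a white noise, as in
\cite[Remark 3.2]{IKP}.

Let $t\ge1$, and let $\xi(k)$, $\eta_j(k)$, $\varepsilon_j(k)$, for $j\ge1$ and $k\in\Z$, be
centered orthonormal variables. Put $l_j:=0$ for even $j$ and $l_j:=1$ for odd $j$. The
components of $X(k)$ are $\eta_j(k)$ and
\[
W_j(k):=\eta_j(k-t)+j^{-1}\{\varepsilon_j(k)+\xi(k-l_j)\},\qquad j\ge1.
\]
If $I$ contains $k$ and $k-t$, then $M_I$ contains every $\varepsilon_j(k)+\xi(k-l_j)$.
Averaging over even $j$ and over odd $j$, we see that it contains $\xi(k)$ and $\xi(k-1)$,
and hence every $\varepsilon_j(k)$. It follows that $M_{(-\infty,n]}$ is the closed span of
all the orthonormal variables with time index at most $n$. In particular, $X$ is PND.

For $0\le n\le\infty$, define
\begin{align*}
V_n&:=\Big\{\sum\nolimits_{k=1}^{\min(n,t)}\sum\nolimits_{j\ge1}c_{j,k}W_j(k):
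\sum|c_{j,k}|^2<\infty\Big\},\\
R_n&:=\cspn\big(\{\eta_j(k):j\ge1,\ 1\le k\le n\}\\
&\qquad\qquad\cup\{\varepsilon_j(k),\ \xi(k),\ \xi(k-1):j\ge1,\ t<k\le n\}\big).
\end{align*}
Since $\sum_jj^{-2}<\infty$, the series defining $V_n$ converge and depend continuously on
$(c_{j,k})\in\ell^2$. For $x\in V_n+R_n$, the coefficients are recovered continuously as
$c_{j,k}=E[x\,\overline{\eta_j(k-t)}]$. Hence $V_n+R_n$ is closed, and the preceding
paragraph gives
\[
M_{[1,n]}=V_n+R_n\quad(0\le n<\infty),\qquad M_{[1,\infty)}=V_\infty+R_\infty.
\]

Let $0\le n<\infty$ and $x\in N_{1,n}$. Write $x=\sum c_{j,k}W_j(k)+y$ with
$y\in R_\infty$. For $1\le k\le t$, we have
$E[x\,\overline{\varepsilon_j(k)}]=c_{j,k}/j$, so $c_{j,k}=0$ if $k>n$. Thus
$x-y\in V_n$, and consequently
\[
N_{1,n}=V_n+\left(R_\infty\cap M_{(-\infty,n]}\right).
\]
Both spaces in the last intersection are spanned by subsets of our orthonormal family.
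Comparing these subsets, we find that the intersection is $R_n$ if $n\ne t$, and
$R_t\oplus\C\xi(t)$ if $n=t$. So (IPF$_n$) holds for $n\ne t$. Finally, an element of
$V_t+R_t$ that is orthogonal to every $\eta_j(k)$ is zero. Therefore
$\xi(t)\notin M_{[1,t]}$, and (IPF$_t$) fails.
\end{proof}

\end{document}
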